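\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Direct Proof of Sum Capacity Enhancement \\ for a Class of Pseudo-Telepathy Game Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless interference and multiple access channels whose inputs are question--answer pairs of a nonlocal game. Suppose that, on winning inputs, the questions pass through parallel weakly symmetric subchannels with unique capacity-achieving input distributions, and that every losing input has strictly larger output entropy. Nam \emph{et al.} proved that if quantum or no-signaling players can win the game with certainty and classical players cannot, then the same resource gives the transmitters a strictly larger sum capacity than shared randomness does. Their converse derives a non-strict bound, removes the shared randomness, excludes equality, and appeals to compactness. We prove the full theorem with one chain of inequalities in place of these four steps. Uniqueness gives each subchannel a right inverse, which turns the losing probabilities of a classical strategy into a function of the channel output. Inserting this function into the usual bound on the output entropy gives the strict inequality at once, with an explicit gap.
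\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hared} entanglement cannot carry a message, yet it can raise the rate at which separated transmitters communicate over a classical network. Quek and Shor \cite{quek} studied this effect, and its analogue for no-signaling correlations, on interference channels (ICs). Leditzky \emph{et al.} \cite{leditzky} established it for multiple access channels (MACs). The standard examples come from pseudo-telepathy games \cite{brassard}, which can be won with certainty using a non-classical resource but not using shared randomness. Each transmitter sends a question together with an answer, and the channel becomes noisier when the game is lost.

In \cite{leditzky}, the channel is noiseless on winning inputs and outputs a uniform symbol otherwise. Seshadri \emph{et al.} \cite{seshadri} sharpened the classical upper bound for this model and allowed any number of transmitters; see also \cite{pereg,hawellek}. Yun \emph{et al.} \cite{yun} treated two-sender MACs with depolarizing noise on both winning and losing inputs. Nam \emph{et al.} \cite[Thm.~1]{nam} proved the separation for a general class of \emph{$G$-game channels}. On winning inputs, such a channel splits into weakly symmetric subchannels with unique capacity-achieving input distributions. On losing inputs, its output entropy is strictly larger.

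The substance of that theorem is the converse: classical cooperation must be shown to stay below the sum $U$ of the subchannel capacities. Besides Fano's inequality, the proof in \cite{nam} has four steps.
\begin{enumerate}
    \item Bound the mutual information of one channel use by $U$.
    \item Reduce classical cooperation to deterministic encoders by an extreme-point argument.
    \item Assume that the bound is attained, determine the output and question distributions, and reach a contradiction.
    \item Use compactness and continuity to make the strict inequality uniform over channel uses.
\end{enumerate}
The proof of \cite[Thm.~2]{yun} follows the same plan for its channels, with the last step contained in the MAC capacity formula. These are the simplest earlier proofs that we know.

In this work, we modify the first step so that the other three are not needed. The first step rests on $H(Y)\le\log|\mathcal Y|$, which is the case $t=0$ of Gibbs' inequality
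\begin{equation}\label{eq:gibbs}
    H(Y)-t\,\E f(Y)\le \log\sum_{y}e^{-tf(y)}.
\end{equation}
We take a small $t>0$ instead. We choose $f$ so that, on winning inputs, $f(Y)$ is a scaled unbiased estimate of the probability that the transmitters' strategy loses on the questions sent. The extra noise caused by losing then pays for the term $t\,\E f(Y)$. The right side of \eqref{eq:gibbs} falls below $\log|\mathcal Y|$ by a fixed amount, because a classical strategy cannot win on all questions. This proves the theorem of \cite{nam} under its original hypotheses, and it gives an explicit gap, which the proof in \cite{nam} does not.

The tools are standard. Inequality \eqref{eq:gibbs} amounts to bounding capacity with an auxiliary output distribution, as in \cite{lapidoth}, and inverting a noise matrix to obtain an unbiased estimate is familiar from randomized response \cite{warner}. Reading independent inputs as a question distribution together with a classical strategy comes from \cite{leditzky,seshadri}. Our use of Fano's inequality and our achievability scheme are those of \cite{nam} and its predecessors. What we add is the choice of $f$. The earlier proofs are not long, so the saving is in steps rather than pages: steps 2--4 disappear, at the cost of a right inverse and the inequality $e^{-z}\le 1-z+z^2$ for $|z|\le1$.

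Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:conclusion} discusses the limits of the argument.

\section{System model and Preliminaries}\label{sec:model}

\emph{Notation}: All alphabets are finite, logarithms are natural, and rates are in nats. There are $K\ge2$ transmitters, indexed by $i\in[K]:=\{1,\dots,K\}$. Dropping the subscript $i$ from a symbol or an alphabet gives the corresponding tuple or product, as in $q=(q_1,\dots,q_K)$ and $\mathcal Y=\prod_i\mathcal Y_i$. The $j$-th channel use is marked by a superscript $(j)$, and $X^n=(X^{(1)},\dots,X^{(n)})$. We identify a channel with its transition matrix, whose rows are indexed by inputs, and a function with a column vector.

\subsection{Communication with transmitter cooperation}

We use the three classes of cooperation considered in \cite{nam}.

\begin{definition}
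A conditional distribution $P_{A|Q}$ belongs to
\begin{enumerate}
    \item $\mathcal E^{\mathrm C}$ (classical) if, for some finite random variable $V$,
    \begin{equation}\label{eq:classical}
        P_{A|Q}(a|q)=\sum_v P_V(v)\prod_i P_{A_i|Q_i,V}(a_i|q_i,v);
    \end{equation}
    \item $\mathcal E^{\mathrm Q}$ (quantum) if $P_{A|Q}(a|q)=\mathrm{Tr}\big(\rho\bigotimes_i\Pi^i_{a_i|q_i}\big)$ for some state $\rho$ and local measurements $\{\Pi^i_{a_i|q_i}\}_{a_i}$;
    \item $\mathcal E^{\mathrm{NS}}$ (no-signaling) if, for each $i$, the distribution of $A_i$ given $Q=q$ depends only on $q_i$.
\end{enumerate}
\end{definition}

Let $P_{Y|X}$ be a memoryless channel from $\mathcal X$ to $\mathcal Y$, used $n$ times without feedback. The messages $M_i\in\mathcal M_i$ are independent and uniform. For $r\in\{\mathrm C,\mathrm Q,\mathrm{NS}\}$, an \emph{$r$-code} consists of an encoder $P_{X^n|M}\in\mathcal E^r$ and a decoding rule. In an IC, receiver $i$ computes $\hat M_i$ from $Y_i^n$. In a MAC, a single receiver computes $\hat M$ from $Y^n$.

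A tuple $(R_1,\dots,R_K)$ is \emph{$r$-achievable} if some sequence of $r$-codes has $\frac1n\log|\mathcal M_i|\to R_i$ for all $i$ and $P_e:=\Pr(\hat M\ne M)\to0$. The \emph{sum capacity} $\mathcal C_s^r$ is the supremum of $\sum_iR_i$ over these tuples. Our converse allows joint decoding and our code uses separate decoding, so the proof covers ICs and MACs together.

Apart from basic properties of entropy, we quote two textbook results. Fano's inequality \cite[Thm.~2.10.1]{cover} states that $H(M|\hat M)\le\log2+P_e\log|\mathcal M|$. Shannon's coding theorem \cite[Thm.~7.7.1]{cover} states that, on a point-to-point discrete memoryless channel, every rate below the capacity $\max_{P_Q}I(Q;Y)$ is achievable.

\subsection{Nonlocal games}

A $K$-party game $G$ consists of question sets $\mathcal Q_i$, answer sets $\mathcal A_i$, and a winning set $\mathcal W\subseteq\mathcal Q\times\mathcal A$. A strategy $P_{A|Q}$ receives a uniform question tuple and wins if $(Q,A)\in\mathcal W$. Let $\omega$ be the largest winning probability of a strategy in $\mathcal E^{\mathrm C}$.

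For $r\in\{\mathrm Q,\mathrm{NS}\}$, we call $G$ an \emph{$r$-pseudo-telepathy game} if $\omega<1$ and some strategy in $\mathcal E^r$ wins with probability one. Such a strategy wins with certainty on every $q\in\mathcal Q$.

\section{Main results}\label{sec:main}

\subsection{Channels from nonlocal games}

A transition matrix is \emph{weakly symmetric} if its rows are permutations of one another and its column sums are equal. The following class was introduced in \cite[Def.~3]{nam}.

\begin{definition}\label{def:channel}
A channel $P_{Y|X}$ with $\mathcal X_i=\mathcal Q_i\times\mathcal A_i$ is a \emph{$G$-game channel} if there are channels $N_i$ from $\mathcal Q_i$ to $\mathcal Y_i$ with the following properties.
\begin{enumerate}
    \item If $(q,a)\in\mathcal W$, then $P_{Y|X}(y|q,a)=\prod_iN_i(y_i|q_i)$.
    \item Each $N_i$ is weakly symmetric and has exactly one capacity-achieving input distribution.
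    \item If $x\notin\mathcal W$, then $H(Y|X=x)>h:=\sum_ih_i$, where $h_i$ is the entropy of any row of $N_i$.
\end{enumerate}
\end{definition}

The second property has the following consequences.

\begin{lemma}\label{lem:inverse}
In a $G$-game channel, each $N_i$ maps the uniform input to the uniform output, has capacity $\log|\mathcal Y_i|-h_i$, and has a right inverse, that is, a real matrix $B_i$ with $N_iB_i=I$.
\end{lemma}
\begin{IEEEproof}
Equal column sums give the first claim. Since $I(Q_i;Y_i)=H(Y_i)-h_i$, the capacity is $\log|\mathcal Y_i|-h_i$, and every input with uniform output achieves it. Suppose that a row vector $c$ satisfies $cN_i=0$. Summing over outputs shows that the entries of $c$ add up to zero. Adding a small multiple of $c$ to the uniform input therefore gives a probability distribution with uniform output, and uniqueness forces $c=0$. Thus $N_i$ has full row rank.
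\end{IEEEproof}

Put $N=\bigotimes_iN_i$ and $B=\bigotimes_iB_i$. Then $NB=I$, and $N$ also maps uniform to uniform. We define
\begin{align}
    U&:=\log|\mathcal Y|-h,\\
    \gamma&:=\min_{x\notin\mathcal W}H(Y|X=x)-h,\\
    \kappa&:=\max\Big\{1,\ \max_y\sum_q|B(y,q)|\Big\}.
\end{align}
By Lemma~\ref{lem:inverse}, $U$ is the sum of the capacities of the $N_i$. If $\omega<1$, then losing inputs exist and $\gamma>0$.

\begin{example}[Uniform random noise]
Let $N_i=\eta I+(1-\eta)J/m$ for every $i$, where $0<\eta\le1$ and $J$ is the $m\times m$ all-ones matrix. Then $B_i=(I-(1-\eta)J/m)/\eta$, so $\kappa\le((2-\eta)/\eta)^K$ for every alphabet size $m$.
\end{example}

\subsection{Enhancement of the sum capacity}

The first assertion below is \cite[Thm.~1]{nam}.

\begin{theorem}\label{thm:main}
Let $r\in\{\mathrm Q,\mathrm{NS}\}$ and let $G$ be a $K$-party $r$-pseudo-telepathy game. Then every $G$-game channel, used as an IC or as a MAC, satisfies $\mathcal C_s^{\mathrm C}<\mathcal C_s^r$. More precisely,
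\begin{equation}
    \mathcal C_s^{\mathrm C}\le U-t^2<U\le\mathcal C_s^r,
\end{equation}
where
\begin{equation}\label{eq:t}
    t:=\frac12\min\Big\{\gamma,\ \frac{1-\omega}{\kappa}\Big\}\in\Big(0,\frac12\Big].
\end{equation}
\end{theorem}

The two outer inequalities are Propositions~\ref{prop:converse} and~\ref{prop:achiev}.

\subsubsection{Converse}
We bound one channel use and then sum over the block.

\begin{proposition}\label{prop:converse}
If $\omega<1$, then every $G$-game channel satisfies $\mathcal C_s^{\mathrm C}\le U-t^2$, with $t$ as in \eqref{eq:t}.
\end{proposition}
\begin{IEEEproof}
Consider one channel use with independent inputs $X_i=(Q_i,A_i)$, and let $\ell=\Pr(X\notin\mathcal W)$. The product $\prod_iP_{A_i|Q_i}$ is a classical strategy, where each factor is defined arbitrarily on questions of probability zero. Let $L(q)\in[0,1]$ be the probability that it loses on $q$. Then $\E L(Q)=\ell$, and the uniform average of $L$ is at least $1-\omega$.

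Define $f:=BL/\kappa$, a function on $\mathcal Y$. Then $|f|\le1$, and $NB=I$ gives
\begin{equation}\label{eq:unbiased}
    \sum_yN(y|q)f(y)=L(q)/\kappa\qquad\text{for all }q\in\mathcal Q.
\end{equation}
It follows that
\begin{equation}\label{eq:means}
    \frac1{|\mathcal Y|}\sum_yf(y)\ge\frac{1-\omega}{\kappa}\ge 2t,
    \qquad
    \E f(Y)\le2\ell.
\end{equation}
The first bound is the uniform average of \eqref{eq:unbiased} over $q$. In the second, winning inputs contribute at most $\E L(Q)/\kappa\le\ell$ by \eqref{eq:unbiased}, and losing inputs contribute at most $\ell$ because $f\le1$. Hence
\begin{align}
    I(X;Y)+h
    &\le H(Y)-\gamma\ell \label{eq:a}\\
    &\le H(Y)-t\,\E f(Y)=\E\log\frac{e^{-tf(Y)}}{P_Y(Y)} \label{eq:b}\\
    &\le\log\sum_ye^{-tf(y)} \label{eq:c}\\
    &\le\log\sum_y\big(1-tf(y)+t^2\big) \label{eq:d}\\
    &\le\log|\mathcal Y|+\log(1-t^2). \label{eq:e}
\end{align}
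Here \eqref{eq:a} holds because $H(Y|X=x)$ equals $h$ on $\mathcal W$ and is at least $h+\gamma$ elsewhere. Step \eqref{eq:b} uses $t\,\E f(Y)\le2t\ell\le\gamma\ell$, and \eqref{eq:c} is Jensen's inequality. Step \eqref{eq:d} uses $e^{-z}\le1-z+z^2$ for $|z|\le1$, and \eqref{eq:e} uses the first bound in \eqref{eq:means}. Thus $I(X;Y)\le U-t^2$ whenever the inputs are independent.

Now take any $\mathrm C$-code, and let $V$ be the shared randomness of its encoder, as in \eqref{eq:classical}. Given $V=v$, the messages are still independent and uniform, so the codewords $X_1^n,\dots,X_K^n$ are independent. Fano's inequality, data processing, memorylessness, and the bound just proved give, in this order,
\begin{align}
    (1-P_e)\log|\mathcal M|-\log2
    &\le I(M;Y^n|V)\nonumber\\
    &\le I(X^n;Y^n|V)\nonumber\\
    &\le\sum_{j=1}^nI(X^{(j)};Y^{(j)}|V)\label{eq:fano}\\
    &\le n(U-t^2).\nonumber
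\end{align}
Divide by $n$ and let $n\to\infty$ along codes with $P_e\to0$.
\end{IEEEproof}

\subsubsection{Achievability}
We include the known scheme \cite{leditzky,nam} to keep the proof complete.

\begin{proposition}\label{prop:achiev}
Let $r\in\{\mathrm Q,\mathrm{NS}\}$. If some strategy in $\mathcal E^r$ wins $G$ with probability one, then every $G$-game channel satisfies $\mathcal C_s^r\ge U$.
\end{proposition}
\begin{IEEEproof}
Transmitter $i$ encodes $M_i$ into questions $Q_i^n$ with a point-to-point code for $N_i$. At each time $j$, the transmitters apply a fresh copy of the winning strategy to $Q^{(j)}$ and send $(Q^{(j)},A^{(j)})$. This encoder lies in $\mathcal E^r$. For $r=\mathrm Q$, transmitter $i$ performs a measurement determined by $M_i$ on its share of $\rho^{\otimes n}$. For $r=\mathrm{NS}$, the distribution of $A_i^n$ given $M$ is $\prod_jP_{A_i|Q_i}(\cdot|Q_i^{(j)})$, so that of $X_i^n$ depends only on $M_i$.

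Every input wins, so $Y_i^n$ is the output of $N_i^{\otimes n}$ on $Q_i^n$. By Shannon's theorem and a union bound over the $K$ receivers, the rates can simultaneously approach the capacities of the $N_i$; a subchannel of capacity zero is given a single message. These capacities sum to $U$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The theorem needs no upper bound on $\mathcal C_s^r$, but one is immediate. Inequality \eqref{eq:a} gives $I(X;Y)\le U$ for arbitrary inputs, and \eqref{eq:fano} with constant $V$ holds for arbitrary encoders. Under the hypotheses of Theorem~\ref{thm:main}, we therefore recover $\mathcal C_s^r=U$, which is \cite[Prop.~2]{nam}.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

We gave a direct proof that quantum or no-signaling cooperation increases the sum capacity of a $G$-game channel when $G$ is a pseudo-telepathy game for that resource. The strict converse is the chain \eqref{eq:a}--\eqref{eq:e}. It holds with the same constant for all independent inputs, so no optimal input has to be produced or examined, and shared randomness is handled by averaging.

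The constant $t^2$ was chosen to keep the proof short, and better bounds are known in special cases. For the magic square channel of \cite{leditzky}, we have $\kappa=1$, $\omega=8/9$, and $\gamma=\log9$. Theorem~\ref{thm:main} then gives a gap of $1/324$ nats, or about $0.004$ bits. The analyses in \cite{leditzky} and \cite{seshadri}, which are specific to a noiseless winning mode, give about $0.03$ and $0.15$ bits.

The argument uses the independence of the inputs given $V$, which quantum encoders need not satisfy. It therefore does not settle the question raised in \cite{nam} of whether $\mathcal C_s^{\mathrm Q}<\mathcal C_s^{\mathrm{NS}}$ for a $G$-game channel when $G$ has a perfect no-signaling strategy and quantum winning probability below one.

\end{document}
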